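# Pruning for the Forest: Exact Rates for Alpha-Trimmed Mondrian Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and in every dimension $d$, the best rate that a Mondrian forest can attain when its trees are pruned by alpha-trimming. Averaging cancels the first-order bias of the trees even after they have been pruned using the responses. For regression functions with a Lipschitz gradient, the best penalty weight $\alpha$ gives the worst-case rate $n^{-4(d+2)/(d^2+8d+8)}$, which is $n^{-12/17}$ in one dimension. This is polynomially faster than a single tree and polynomially slower than the minimax rate. The best weight grows as a power of $n$, so a forest should be pruned much more heavily than a single tree. With bounded $\alpha$, no number of trees improves on the single-tree exponent. Choosing where to cut from the predictions of the whole forest recovers the minimax rate while remaining locally adaptive.

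## 1. Introduction

A regression tree can be improved by averaging or by pruning. Averaging randomized trees cancels the bias that comes from fitting constants to a sloped surface (Arlot and Genuer, 2014; Mourtada et al., 2020). Pruning lets the size of the leaves follow the local behaviour of the surface (Breiman et al., 1984; Donoho, 1997). The usual theory of averaging assumes partitions that ignore the responses. The usual theory of pruning bounds a forest by its individual trees, and so cannot detect a gain from averaging.

Surjanovic, Henrey, and Loughin (2024) combine the two ideas in *alpha-trimming*. Each tree is pruned by an information criterion whose penalty is multiplied by a weight $\alpha$, tuned for the ensemble. They argue that a forest often needs less pruning than a single tree. In their experiments the method often improves on fully grown forests, but mostly ties with a globally tuned node size. This leaves two questions. How much should the trees of a forest be pruned? Can pruning them one at a time deliver the benefits of both averaging and local adaptation?

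We answer both questions for Mondrian forests, the standard model in which forests provably outperform trees. Write $\lambda=3\alpha/n$. For functions of smoothness $s\in(1,2]$ and $\log^3 n\le\alpha\le n$, a forest of $B$ trees has worst-case risk, up to logarithms,

$$
r(\lambda,B)=\lambda^{2s/(2s+d)}+\frac{\lambda^{-d/(d+2)}}{n}+\frac{\lambda^{2/(d+2)}}{B}. \tag{1}
$$

The last term comes from the bias of individual trees, and averaging removes it. The first two terms are in conflict. A tree keeps splitting wherever the surface is steep, although a constant slope causes no bias in the forest. These splits add variance. Removing them takes a large penalty, which also erases small curved features elsewhere.

Section 2 introduces notation. Section 3 defines the estimators, states the results, and reviews previous work. Section 4 compares the methods on curves with jumps and elbows, and Section 5 concludes. All proofs are in Appendix A.

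## 2. Preliminaries and notation

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ are uniform on $[0,1]^d$, the $\varepsilon_i$ are standard normal, and all are independent. Throughout, $|f|\le1$. For $1<s\le2$, the class $\mathcal H_s$ consists of those $f$ with $\|\nabla f\|\le1$ and $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^{s-1}$.

Set $L=\log n$. The letters $c,C$ denote positive constants depending only on $d$ and $s$, and $n$ is assumed sufficiently large. We write $a\lesssim b$ for $a\le CL^Cb$, so **this notation hides logarithms**, and $a\approx b$ if $a\lesssim b\lesssim a$.

A *node* is a box $A$. It has volume $|A|$, contains $n_A$ observations, and has mean response $\bar Y_A$. An empty node inherits the mean of its parent.

In the *Mondrian process* (Roy and Teh, 2009), each node waits an exponential time whose rate is the sum of its side lengths. A side is then chosen with probability proportional to its length and cut at a uniform position. Let $\tau_A$ be the time at which $A$ is cut. We use the following facts (Nagel and Weiss, 2005; Mourtada et al., 2020).

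- **(M1)** The process on $[0,1]^d$ is the restriction of a process of partitions $(M_t)_{t>0}$ of $\mathbb R^d$. Its law is invariant under translations, under point reflections, and under dilating space by $r$ while dividing time by $r$.
- **(M2)** The cell $A_t(x)$ of $M_t$ containing $x$ is distributed as $\prod_j[x_j-E_j/t,\ x_j+E_j'/t]$, with independent standard exponentials $E_j,E_j'$.
- **(M3)** The expected number of cells of $M_t$ meeting a cube of side $w$ is $(1+tw)^d$.

A *pruning* of a tree is a finite, possibly empty, set of nodes that is closed under taking ancestors. Its elements are the nodes whose splits are kept.

## 3. Alpha-trimmed Mondrian forests

### 3.1 Alpha-trimming

Let $\hat\Delta_A$ be the decrease in the residual sum of squares from splitting $A$, divided by $n$. Alpha-trimming charges $3\alpha\log n_A$ for this split. With the noise variance known, its backward pass through a fully grown tree returns the smallest pruning $P$ that maximizes

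$$
\hat G(P)=\sum_{A\in P}\big\{\hat\Delta_A-\lambda\log(n_A\vee2)\big\},\qquad \lambda=\frac{3\alpha}{n}.
$$

The pruned tree $T$ predicts $\bar Y_A$ on each leaf $A$. The forest $F_{\alpha,B}$ averages $B$ such trees, built from independent Mondrian processes and the full sample. For $B=\infty$ the average is an expectation over the process.

As in Mourtada et al. (2020), we measure risk away from the boundary:

$$
R(f;\alpha,B)=\mathbb E\int_\Omega(F_{\alpha,B}-f)^2,\qquad \Omega=[1/4,3/4]^d .
$$

### 3.2 Forest-level trimming

We also study a rule that consults the ensemble before cutting. Let $\bar F_t(x)$ be the prediction of the forest when every tree is cut at time $t$. Let $t$ range over the powers of two in $[1,n^{1/d}]$, and set $\omega_t=L^2(t^d/n)^{1/2}$. Define

$$
\hat t(x)=\min\big\{t:\ |\bar F_t(x)-\bar F_u(x)|\le4\omega_u\ \text{for all grid values }u\ge t\big\},\qquad \hat F(x)=\bar F_{\hat t(x)}(x).
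$$

This is Lepski's method (Lepski et al., 1997) applied to the forest. It uses stored node means and needs no refitting. Unlike a pruning, its cut depends on the query point.

### 3.3 Theoretical results

Our first result is local. It shows that a forest of pruned, piecewise constant trees has the bias of a locally *linear* fit.

**Theorem 1.** *Let $L^3\le\alpha\le n$. Let $U$ be a cube of side $w$ whose concentric enlargement $U^+$ of side $wL^2$ lies in $[0,1]^d$. Suppose that $|f-\ell|\le(\lambda/w^d)^{1/2}$ on $U^+$ for an affine function $\ell$, and put $g=\|\nabla\ell\|$. Then*

$$
\mathbb E\int_U(F_{\alpha,\infty}-f)^2\ \lesssim\ \lambda+\frac kn,\qquad k=w^d\Big(\frac{g^2}{\lambda}\Big)^{d/(d+2)} .
$$

Here $g$ is the local signal-to-noise ratio (SNR), and $k$ is roughly the number of leaves that a tree spends on $U$. A single tree pays a squared bias of about $\lambda$ per leaf, whereas the forest pays $\lambda$ only once. No smoothness is needed outside $U^+$.

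The next result gives the global risk. One function is least favourable for all tuning parameters at once.

**Theorem 2.** *Let $d\ge1$ and $1<s\le2$, and define $r$ by (1).*

*(a) If $L^3\le\alpha\le n$ and $1\le B\le\infty$, then $\sup_{f\in\mathcal H_s}R(f;\alpha,B)\lesssim r(\lambda,B)$.*

*(b) There is an $f_n\in\mathcal H_s$ such that, for all $\alpha\ge0$ and $1\le B\le\infty$,*

$$
R(f_n;\alpha,B)\gtrsim
\begin{cases}
n^{-2/(d+2)}, & \alpha<L^3,\\
r(\lambda,B), & L^3\le\alpha\le n,\\
1, & \alpha>n.
\end{cases}
$$

**Corollary 3.** *Set*

$$
\gamma=\frac{2s(d+2)}{d^2+4sd+4s},\qquad \kappa=\frac{2d(s-1)}{d^2+4sd+4s}.
$$

*Then*

$$
\inf_{\alpha\ge0}\ \sup_{f\in\mathcal H_s}R(f;\alpha,B)\ \approx\ \sup_{f\in\mathcal H_s}\ \inf_{\alpha\ge0}R(f;\alpha,B)\ \approx\ n^{-\gamma}+B^{-d/(d+2)}\,n^{-2/(d+2)},
$$

*and this rate is attained at $\alpha=\max\{L^3,\min(B,n^\kappa)\}$.*

Since

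$$
\frac2{d+2}<\gamma<\frac{2s}{2s+d},
$$

a large alpha-trimmed forest beats a single tree but misses the minimax rate $n^{-2s/(2s+d)}$ (Stone, 1982). This remains so when $\alpha$ is chosen with knowledge of $f$. Attaining $n^{-\gamma}$ requires $\alpha\approx n^\kappa$.

Forest-level trimming removes the remaining loss. Extend $f$ by zero outside $[0,1]^d$. Let $K_s(x)$ be the infimum of all $K\ge\operatorname{dist}(x,\partial[0,1]^d)^{-s}$ for which some vector $v$ satisfies

$$
|f(x')-f(x)-v\cdot(x'-x)|\le K\|x'-x\|^s\quad\text{for all }x'\in\mathbb R^d .
$$

**Proposition 4.** *If $B\ge n$, then for every $s\in(0,2]$ and $x\in(0,1)^d$,*

$$
\mathbb E\{\hat F(x)-f(x)\}^2\lesssim K_s(x)^{2d/(2s+d)}\,n^{-2s/(2s+d)} .
$$

For $f\in\mathcal H_s$, the function $K_s$ is bounded on $\Omega$. Thus $\hat F$ is minimax up to logarithms without knowing $s$.

### 3.4 Previous work

Arlot and Genuer (2014) showed that averaging purely random trees improves the order of the bias. Mourtada et al. (2020) proved that Mondrian forests cut at one global time are minimax over $\mathcal H_s$ away from the boundary. Their optimal trees are smaller in a forest than alone, which anticipates the direction of Corollary 3. O'Reilly and Tran (2024) treat oblique cuts, and Cattaneo et al. (2023) reach higher smoothness by debiasing. None of these works prunes locally using the responses. The idea that averaging over shifts improves thresholded Haar estimates goes back to Coifman and Donoho (1995).

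The closest result for locally regularized forests is by Mourtada et al. (2021), who aggregate over the prunings of each Mondrian tree. Their bounds pass from trees to the forest by convexity and cover smoothness up to one. Spatial adaptation of single trees is studied by Donoho (1997) and by Xu, Ghosh, and Tan (2026). Xu, Cai, and Tan (2026) prove, under structural conditions and for smoothness up to one, that CART adapts when stopped by impurity decrease. They also show that stopping by leaf size does not adapt. On $\mathcal H_s$, guarantees of this kind give no better than $n^{-2/(d+2)}$. To our knowledge, Theorems 1 and 2 are the first to establish a faster rate for a forest of individually pruned trees and to identify its limit.

Our proofs borrow two classical ideas: the critical penalties of weakest-link pruning (Breiman et al., 1984), and Stein's identity for estimators with jumps (Tibshirani, 2015).

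## 4. An example with mixed SNR

Local pruning is intended for inhomogeneous surfaces. Take $d=1$ and consider functions that satisfy the conditions of $\mathcal H_s$ on each of $J$ intervals partitioning $[0,1]$. The intervals are unknown, and jumps and elbows may occur between them. Here $J\ge2$ is fixed and constants may depend on it.

**Proposition 5.** *Uniformly over this class, $\mathbb E\int_0^1(F_{\alpha,\infty}-f)^2\lesssim n^{-\gamma}$ for $\alpha=n^\kappa$, and $\mathbb E\int_0^1(\hat F-f)^2\lesssim n^{-2s/(2s+1)}$ for $B\ge n$.*

A forest cut at a nonrandom global time is linear in the responses. Linear estimators have worst-case risk at least $cn^{-1/2}$ over bounded step functions with one jump (Hayakawa and Suzuki, 2020). Together with Theorem 2(b), this gives the following exponents $e$ in the worst-case rate $n^{-e}$ when $s=2$.

| Method | Exponent |
|---|---|
| Forest with one global tree size | at most $1/2$ |
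| Single alpha-trimmed tree, any $\alpha$ | at most $2/3$ |
| Alpha-trimmed forest, bounded $\alpha$ | at most $2/3$ |
| Alpha-trimmed forest, best weight $\alpha=n^{2/17}$ | $12/17$ |
| Forest-level trimming | $4/5$ (minimax) |

On this class, a properly weighted alpha-trimmed forest is polynomially better than either of its two ingredients.

## 5. Conclusion

Local pruning and averaging can reinforce each other, but for Mondrian trees this requires a penalty far heavier than a single tree would use. Even then, the within-tree criterion loses a power of $n$, because it responds to slope while the bias of the forest depends on curvature. Using the forest's own predictions to decide where to cut avoids that loss.

Our results concern Mondrian splits, known noise variance, and no resampling. The lower bound lets $\alpha$ depend on $f$ but not on the sample, and we have not optimized logarithmic factors. We do not determine the corresponding rates for bootstrapped CART trees.

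## Appendix A: Proofs

An event holds *with overwhelming probability* if its probability is at least $1-n^{-a}$, where the fixed number $a$ can be made as large as needed by enlarging constants. Predictions are bounded by $\max_i|Y_i|$, and the other quantities we discard have polynomially bounded second moments. By Cauchy–Schwarz, we may ignore the complements of such events in expectations.

Let $f_A$ be the mean of $f$ over $A$. Let $\psi_A$ be constant on each child of $A$ and zero elsewhere, with $\int\psi_A=0$ and $\int\psi_A^2=1$. The population gain is $\Delta_A(f)=\langle f,\psi_A\rangle^2$. If $S$ is a pruning of the subtree rooted at $Q$, averaging $f$ over its leaves gives

$$
\Pi_Sf=f_Q+\sum_{A\in S}\langle f,\psi_A\rangle\psi_A\quad\text{on }Q.
$$

Write $P_Q=\{A\in P:A\subseteq Q\}$ and $\pi(A)=\max\{1,\log(n|A|)\}$. The empirical measure is $\mathbb P_n$.

### A.1 Basic estimates

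By (M2), $\mathbb E|A_t(x)|^{-3/2}=Ct^{3d/2}$. Given $A_t(x)$, the number of cuts on the path of $x$ during $(t,2t]$ is dominated by a Poisson variable with mean $\sum_j(E_j+E_j')$. It therefore has an exponential tail, uniformly in $t$.

**Lemma 6.** *Fix $b>0$. With overwhelming probability, for all $1\le t\le n^b$, every cell of $M_t$ meeting $[0,1]^d$ has diameter at most $CL/t$, and the corresponding node of the tree has depth at most $CL^2$.*

*Proof.* It suffices to treat dyadic $t$. By Hölder's inequality, the expected number of cells that meet the unit cube and have a given property is

$$
\int\mathbb E\,\frac{\mathbf 1\{A_t(x)\text{ meets the cube and has the property}\}}{|A_t(x)|}\,dx\le Ct^d\int\Pr(\cdots)^{1/3}dx .
$$

The probability of meeting the cube decays exponentially in the distance from $x$ to it. Apply this to the properties of having diameter above $CL/t$, and of having been cut more than $CL^2$ times during $(1,t]$. Each has probability at most an arbitrary inverse power of $n$. Finally, the number of cuts of the unit cube before time $1$ is dominated by a Yule process of rate $d$, so it has a geometric tail. ∎

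**Lemma 7.** *Let $\xi=CL/\sqrt n$. With overwhelming probability, $\max_i|Y_i|\le C\sqrt L$ and every box $A\subseteq[0,1]^d$ satisfies*

$$
\big|\mathbb P_n(A)-|A|\big|\le C\big(\sqrt{|A|L/n}+L/n\big). \tag{2}
$$

*On the same event, every node of every tree satisfies*

$$
|\bar Y_A-f_A|\le\frac{\xi}{\sqrt{|A|}},\qquad
\big|\hat\Delta_A^{1/2}-\Delta_A(f)^{1/2}\big|\le\xi,\qquad
|\log(n_A\vee2)-\pi(A)|\le\frac{\xi}{\sqrt{|A|}}. \tag{3}
$$

*Proof.* Bounds of this type are standard; compare Xu, Cai, and Tan (2026). Truncate the noise symmetrically at $C\sqrt L$. For boxes with corners on the grid of mesh $1/n$, Bernstein's inequality and a union bound give (2). They also bound $|\mathbb P_n(Y\mathbf 1_A)-\int_Af|$ by $C\sqrt L$ times the right side of (2). Any box differs from a grid box within $2d$ grid slabs, each holding $O(L)$ observations. Both bounds therefore extend to all boxes.

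These bounds give the first and third parts of (3) when $|A|\ge CL/n$. For smaller boxes, use $n_A\le CL$ and $|\bar Y_A|\le C\sqrt L$.

For the second part, a root gain has the form $(1/p'+1/p'')^{-1/2}|m'-m''|$ in terms of the masses and means of the children. Let $v$ be the smaller child volume. If $v\ge CL/n$, the first factor is of order $\sqrt v$ and is estimated with relative error $O(\sqrt{L/(nv)})$, while the means have error $O(L/\sqrt{nv})$. Otherwise both root gains are $O(L/\sqrt n)$. ∎

**Lemma 8.** *On these events, let $Q$ be a node created by time $n^b$.*

1. *Every pruning $S$ of the subtree at $Q$ has $\hat G(S)-\hat G(P_Q)\lesssim\lambda$. In particular, $\hat\Delta_Q\lesssim\lambda$ if $Q\notin P$. This part needs only Lemma 6.*
2. *If $\alpha\ge L^3$, every $A\in P$ contains a node $V$ with $\Delta_V(f)\ge\lambda/4$.*
3. *If $\alpha\ge L^3$, then $\int_Q(T-\Pi_{P_Q}f)^2\lesssim\lambda+\#P_Q/n$.*

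*Proof.* (1) Replace $P_Q$ by $S$ and add the ancestors of $Q$. The ancestors cost at most $C\lambda L^3$, and the new pruning cannot beat $P$. Take $S=\{Q\}$ for the second claim.

(2) A lowest node $V\in P$ inside $A$ has $\hat\Delta_V>\lambda\log2$. Apply (3), noting that $\xi^2/\lambda\le C/L$.

(3) If $Q$ is a union of leaves, each leaf contributes at most $\xi^2$ by (3). Otherwise $Q$ lies strictly inside a leaf $A$, and $P_Q$ is empty. Then $\int_Q(\bar Y_A-f_A)^2\le\xi^2$. On $Q$, the difference $f_Q-f_A$ is a sum of at most $CL^2$ terms $\langle f,\psi_V\rangle\psi_V$ with $V\notin P$. Each has squared norm $\lesssim\lambda$ by part 1 and (3). ∎

### A.2 Pruning an affine function

Fix an affine $\ell$ and a time $t$, and work with the process on $\mathbb R^d$. For $Q\in M_t$, let $P_Q^*$ be the smallest pruning of the subtree at $Q$ that maximizes $G_\lambda$, where

$$
G_u(S)=\sum_{A\in S}\{\Delta_A(\ell)-u\pi(A)\}.
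$$

For a node $V$, let $\mu_V$ be the supremum of $\sum_S\Delta_A(\ell)/\sum_S\pi(A)$ over nonempty prunings $S$ of its subtree. For $A\subseteq Q$, define the critical penalty and the margin by

$$
\lambda_A=\min_{A\subseteq V\subseteq Q}\mu_V,\qquad m_A=|\lambda_A/\lambda-1|.
$$

The next two lemmas show that changing a pruning decision costs its margin, and that small margins are rare.

**Lemma 9.** *Every pruning $S$ of the subtree at $Q$ satisfies*

$$
G_\lambda(P_Q^*)-G_\lambda(S)\ge\lambda\sum_{A\in S\triangle P_Q^*}m_A .
$$

*Proof.* The maximum of $G_u$ on the subtree at $V$ is positive exactly when $\mu_V>u$. By backward induction, the smallest maximizer at $Q$ is $\{A:\lambda_A>u\}$. The function $u\mapsto\max G_u$ is convex, vanishes for large $u$, and has derivative $-\sum_{\lambda_A>u}\pi(A)$ almost everywhere. Hence

$$
\max G_u=\sum_A\pi(A)(\lambda_A-u)_+ .
$$

Apply the same identity at $u=0$ to the finite tree whose splits are $S$. Its critical penalties are no larger than the original ones, so $\sum_S\Delta_A(\ell)\le\sum_S\pi(A)\lambda_A$. Therefore

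$$
G_\lambda(P_Q^*)-G_\lambda(S)\ge\sum_A\pi(A)(\lambda_A-\lambda)_+-\sum_S\pi(A)(\lambda_A-\lambda)=\sum_{S\triangle P_Q^*}\pi(A)|\lambda_A-\lambda|.
$$

Finally, $\pi\ge1$. ∎

**Lemma 10.** *Fix $x$ and $t_1>t$. Let $\mathcal N_x$ be the set of nodes $A\ni x$ with $t<\tau_A\le2t_1$. Let $a_A,\eta_A>0$ be functions of the box $A$ and its cut that change by at most a constant factor under dilation about $x$ by $r\in[1,2]$. Then*

$$
\mathbb E\sum_{A\ni x,\ t<\tau_A\le t_1}a_A\mathbf 1\{m_A\le\eta_A\}\le C\,\mathbb E\Big[\#\mathcal N_x\sum_{A\in\mathcal N_x}a_A\eta_A\Big].
$$

*Proof.* By (M1), the left side is unchanged if we dilate the process about $x$ by $r\in[1,2]$ and divide time by $r$. The nodes involved then come from $\mathcal N_x$. Writing $\mu_V(r)$ for the value of $\mu_V$ after dilation, the left side is at most

$$
C\,\mathbb E\sum_{A,V\in\mathcal N_x}a_A\mathbf 1\{|\mu_V(r)/\lambda-1|\le C\eta_A\}.
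$$

Passing from $r$ to $r'\ge r$ multiplies every gain of $\ell$ by $(r'/r)^{d+2}$ and every $\pi(A)$ by at most $(r'/r)^d$. Thus $\mu_V(r')\ge(r'/r)^2\mu_V(r)$. It follows that $\{r\in[1,2]:|\mu_V(r)/\lambda-1|\le\eta\}$ has measure at most $C\eta$ for every $\eta>0$. Average over $r$. ∎

### A.3 Proof of Theorem 1

We compare $T$ with a noiseless tree that is unbiased by symmetry, and then control the splits on which they disagree.

The claim is trivial if $w^d<\lambda$. So assume that $\delta=(\lambda/w^d)^{1/2}\le1$, which gives $|\ell|\le2$ on $U^+$ and $gw\le C$. Fix data satisfying Lemma 7. Expectations below are over the tree.

**A reference tree.** Take $t=1/w$ and let $T^*=\Pi_{P_Q^*}\ell$ on each $Q\in M_t$. Then $T^*(x)$ is the value of $\ell$ at the centre of the leaf containing $x$. Reflection through $x$ preserves the law of the process, all volumes, and all gains of $\ell$, and it reflects this centre. Hence

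$$
\mathbb E\,T^*(x)=\ell(x). \tag{4}
$$

From now on we restrict $T-T^*$ to the event of Lemma 6. Let $\mathcal Q$ be the set of cells of $M_t$ meeting $U$. They lie in $U^+$, and $\mathbb E\#\mathcal Q=2^d$.

Let $Q\in\mathcal Q$ and $A\in P_Q\cup P_Q^*$. Then $A$ contains a node whose gain for $f$ or for $\ell$ is at least $\lambda/4$. Consequently,

$$
|A|\ge\lambda/4\qquad\text{and}\qquad |A|\{g\operatorname{diam}(A)+\delta\}^2\ge\lambda/4 .
$$

By Lemma 6, $\tau_A\le t_1:=CL\{1/w+(g^2/\lambda)^{1/(d+2)}\}$. By (M3), the expected number of such nodes is $\lesssim(wt_1)^d\lesssim1+k$.

Let $D=\bigcup_{Q\in\mathcal Q}(P_Q\triangle P_Q^*)$. On each $Q\in\mathcal Q$,

$$
T-T^*=(T-\Pi_{P_Q}f)+\Pi_{P_Q}(f-\ell)+Z,\qquad Z=\sum_{A\in D}\pm\langle\ell,\psi_A\rangle\psi_A .
$$

The first term has expected squared $L^2(U)$ norm $\lesssim\lambda+k/n$ by Lemma 8. The second is bounded by $\delta$, and $w^d\delta^2=\lambda$. In view of (4), it remains to show that

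$$
\int_U(\mathbb E|Z|)^2\lesssim\lambda+k/n. \tag{5}
$$

**The total margin of the disagreements.** Put $e_A=\xi+\delta\sqrt{|A|}$. For $A\subseteq U^+$ we have $|\hat\Delta_A^{1/2}-\Delta_A(\ell)^{1/2}|\le e_A\lesssim\sqrt\lambda$. A node of $D$ is rejected by one of the two prunings, so one of its two gains is $\lesssim\lambda$ by the argument of Lemma 8(1). Hence both gains are $\lesssim\lambda$.

Using (3) and $|A|\ge\lambda/4$, the summands of $\hat G$ and $G_\lambda$ at $A\in D$ therefore differ by at most $\lambda\eta_A/2$, where

$$
\eta_A=CL^Ce_A/\sqrt\lambda .
$$

Lemmas 8(1) and 9 now give $\sum_Dm_A\le CL^C\#\mathcal Q+\frac12\sum_D\eta_A$. Moving the terms with $m_A>\eta_A$ to the left yields

$$
\sum_Dm_A\lesssim\#\mathcal Q+\sum_D\eta_A\mathbf 1\{m_A\le\eta_A\}.
$$

Insert $1=\int_{U^+}\mathbf 1_A(x)|A|^{-1}dx$ in the last sum and apply Lemma 10 with $a_A=\eta_A/|A|$. For $A\in\mathcal N_x$,

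$$
\lambda a_A\eta_A\lesssim\frac{\xi^2}{|A_{2t_1}(x)|}+\delta^2 .
$$

Every fixed moment of $\#\mathcal N_x$ is $\lesssim1$, since $(t,2t_1]$ spans $O(L)$ doublings. Hölder's inequality gives $\mathbb E[(\#\mathcal N_x)^2/|A_{2t_1}(x)|]\lesssim t_1^d$. Thus

$$
\lambda\,\mathbb E\sum_Dm_A\lesssim\lambda+w^d(\xi^2t_1^d+\delta^2)\lesssim\lambda+k/n. \tag{6}
$$

**Averaging over trees.** For any $x\in U$ and $u>0$,

$$
|Z(x)|\lesssim\sqrt\lambda\sum_{A\in D,\ A\ni x}\Big[|\psi_A(x)|\,\mathbf 1\Big\{m_A\le\frac u{|\psi_A(x)|}\Big\}+\frac{m_A\psi_A(x)^2}{u}\Big].
$$

Apply Lemma 10 to the first term, with $a_A=|\psi_A(x)|$ and $\eta_A=u/a_A$. Writing $q(x)=\mathbb E\sum_Dm_A\psi_A(x)^2$, we obtain

$$
\mathbb E|Z(x)|\lesssim\sqrt\lambda\,\{u+q(x)/u\}.
$$

Optimizing $u$ gives $(\mathbb E|Z(x)|)^2\lesssim\lambda q(x)$. Since $\int q=\mathbb E\sum_Dm_A$, (6) implies (5). ∎

### A.4 Proof of Theorem 2

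The trees are independent given the data, so

$$
R(f;\alpha,B)=(1-1/B)\,R(f;\alpha,\infty)+R(f;\alpha,1)/B. \tag{7}
$$

For $\alpha\le n$, set

$$
\bar\lambda=3(\alpha\vee L^3)/n,\qquad h=\bar\lambda^{1/(d+2)},\qquad t_1=CL/h .
$$

For $f\in\mathcal H_s$ we have $\Delta_V(f)\le\operatorname{diam}(V)^{d+2}$. Lemmas 6 and 8(2) therefore show that, with overwhelming probability,

$$
\alpha\ge L^3\quad\Longrightarrow\quad\tau_A\le t_1\ \text{ for all }A\in P. \tag{8}
$$

**Part (a).** Cover $\Omega$ by $O(w^{-d})$ cubes of side $w=c\lambda^{1/(2s+d)}/L^2$. Apply Theorem 1 to each, with $\ell$ the Taylor approximation at its centre. Summing bounds $R(f;\alpha,\infty)$ by the first two terms of (1). Next, sum Lemma 8(3) over the cells of $M_{t_1}$. By (8) and (M3), $R(f;\alpha,1)\lesssim\lambda t_1^d+h^2\lesssim\lambda^{2/(d+2)}$. Now use (7).

**Part (b): the function.** Let $\lambda_0=L^{-C_0}$, with $C_0$ chosen below. Let $\lambda_j=2^{-j}\lambda_0$ for the $O(L)$ indices $j\ge1$ with $\lambda_j\ge1/n$, and let $w_j=\lambda_j^{1/(2s+d)}$.

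In one half of $\Omega$, place disjoint cubes $\Omega_j$ of side comparable to $1/L$, with $\Omega_j$ tiled by cubes of side $w_j$. Fix a nonzero smooth $1$-periodic function $\zeta$ that has mean zero and vanishes near the integers. With coordinates measured from a corner of $\Omega_j$, put

$$
f^{(j)}(x)=c\,w_j^s\,\mathbf 1_{\Omega_j}(x)\prod_{i=1}^d\zeta(x_i/w_j).
$$

Whole periods integrate to zero. So a box $A$ with sides $l_1,\dots,l_d$ satisfies

$$
\Big|\int_Af^{(j)}\Big|\le Cc\,w_j^s\prod_i\min(l_i,w_j)\le Cc\sqrt{|A|\lambda_j}. \tag{9}
$$

In the other half of $\Omega$, let $f^{(0)}(x)=g\chi(x)\sum_ix_i$. Here $g=c\sqrt{\lambda_0}$, and $\chi$ is a fixed smooth cutoff equal to one on a cube $\Omega_0$ of constant side. For small $c$, the function $f=f_n=\sum_{j\ge0}f^{(j)}$ lies in $\mathcal H_s$.

**The first term of (1).** We use the bound $\Delta_A(f)\le\sum_{A'}(\int_{A'}f)^2/|A'|$, where $A'$ ranges over the children of $A$.

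If $\lambda>\lambda_0$, summing (9) shows that all gains are below $\lambda/4$. By Lemma 8(2) every tree is constant, so the risk is at least $cg^2\gtrsim1$. This also covers $\alpha>n$.

If $3L^3/n\le\lambda\le\lambda_0$, choose $j\ge1$ with $\lambda_j\le\lambda\le2\lambda_j$. By (9), no node inside $\Omega_j$ belongs to $P$. Let $\Omega_j'$ be the concentric cube of half the side. At time $CL^2$, the cells $Q$ meeting $\Omega_j'$ lie in $\Omega_j$, and their expected number is $\lesssim1$. Each has $P_Q$ empty and $|Q|f_Q^2\le\lambda$. Lemma 8(3) and Jensen's inequality give

$$
\mathbb E\int_{\Omega_j'}F_{\alpha,B}^2\lesssim\lambda,
$$

with constants independent of $C_0$. However, $\int_{\Omega_j'}f^2\ge cL^{-d}\lambda^{2s/(2s+d)}$. For large $C_0$ this is at least four times the preceding bound. The triangle inequality gives $R\gtrsim\lambda^{2s/(2s+d)}$.

**The third term.** On a box $A\subseteq\Omega_0$, any constant has integrated squared error at least $cg^2|A|^{1+2/d}$. By convexity, a tree with $m$ leaves has error at least $cg^2m^{-2/d}$. By (8), (M3) and Markov's inequality, $m\lesssim h^{-d}$ with probability at least $1/2$. Thus $R(f;\alpha,1)\gtrsim\lambda^{2/(d+2)}$, and (7) applies.

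**The second term, and small $\alpha$.** It remains to prove $R\gtrsim1/(nh^d)$ for $0\le\alpha\le n$. We may assume $\bar\lambda\le n^{-1/2}$, because otherwise the first term of (1) dominates the second.

Let $H=hL^{C_1}$ with $C_1$ large. The cube $\Omega_0$ contains $cH^{-d}$ disjoint cubes $U$ of side $2H$. Fix one, with centre $x_0$, and set

$$
\phi(x)=(1-\|x-x_0\|_\infty/H)_+,\qquad W=\sum_i\phi(X_i)\varepsilon_i .
$$

We claim that

$$
\mathbb E\Big[W\int\phi T\Big]\ge cH^d. \tag{10}
$$

The left side equals $\mathbb E[W\int\phi(F_{\alpha,B}-f)]$, and $\mathbb EW^2=n\int\phi^2\le CnH^d$. By Cauchy–Schwarz, (10) gives $\mathbb E\int_U(F_{\alpha,B}-f)^2\ge c/n$. Summing over $U$ then finishes the proof. We establish (10) first for the empirical integral.

*Step 1: the design points.* Let $\hat\Pi_S$ denote empirical averaging over the leaves of $S$. Condition on the design, the tree, and the component of the noise orthogonal to $(\phi(X_i))_i$. The remaining component is $u\phi$, where $u=W/(n\mathbb P_n\phi^2)$ is centred normal with variance $1/(n\mathbb P_n\phi^2)$.

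The pruning $P$ maximizes $\mathbb P_n(\hat\Pi_SY)^2$ minus a penalty that does not involve $Y$. As a function of $u$, this is a maximum of finitely many convex quadratics. Apart from finitely many points, half its derivative is $\mathbb P_n(\phi T)$. Hence $\mathbb P_n(\phi T)$ is piecewise affine in $u$, with slope $\mathbb P_n(\hat\Pi_P\phi)^2$ and only upward jumps. Gaussian integration by parts gives

$$
\mathbb E[W\,\mathbb P_n(\phi T)]\ge\mathbb E\,\mathbb P_n(\hat\Pi_P\phi)^2. \tag{11}
$$

Take $t=C/H$ and $\|x-x_0\|_\infty\le H/4$. With probability at least $1/2$, the cell $A_t(x)$ lies in $\{\phi\ge1/2\}$, has all sides at least $cH$, and is next cut in the middle three quarters of a side. Its gain is then at least $cg^2H^{d+2}$. For large $C_1$, Lemma 8(1) and (3) force it into $P$.

Such a cell is a union of leaves, so by (2) it contributes at least one eighth of its volume to $\mathbb P_n(\hat\Pi_P\phi)^2$. Integrating over $x$ shows that the right side of (11) is at least $cH^d$.

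*Step 2: from the design points to the integral.* We show that $\Gamma=\int\phi T-\mathbb P_n(\phi T)$ satisfies $|\mathbb E[W\Gamma]|\lesssim n^{-c}H^d$. Condition on a tree and a design satisfying Lemma 6 and (2).

For the $n-1$ nodes with two nonempty children, define $\hat\psi_A$ like $\psi_A$, but centred and normalized under $\mathbb P_n$. Together with the constant, these form an orthonormal basis on the design. The coefficients $\hat\beta_A=\mathbb P_n(Y\hat\psi_A)$ are thus independent $N(\beta_A,1/n)$, with $\beta_A=\mathbb P_n(f\hat\psi_A)$, and are independent of the overall mean $\bar Y$. Moreover $\hat\Delta_A=\hat\beta_A^2$, and

$$
T=\bar Y+\sum_A\hat\beta_A\mathbf 1_{A\in P}\,\hat\psi_A\quad\text{on all of }[0,1]^d.
$$

Put $b_A=\mathbb P_n(\phi\hat\psi_A)$ and $c_A=\int\phi\hat\psi_A-b_A$. Both vanish unless $A$ meets $U$. The function $\phi$ is a mixture of indicators of cubes, and $|\hat\psi_A|\le\mathbb P_n(A')^{-1/2}$ on a child $A'$. So (2) gives $|c_A|\lesssim n^{-1/2}$. The term $\bar Y$ contributes $\lesssim n^{-1/2}H^d$ to $\operatorname{Cov}(W,\Gamma)$.

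Now condition further on $\mathcal G=\sigma(|\hat\beta_A|:\text{all }A)$. This determines $P$. The coefficients remain independent, with conditional means

$$
\nu_A=|\hat\beta_A|\tanh(n\beta_A|\hat\beta_A|).
$$

By the law of total covariance, the contribution of node $A$ to $\operatorname{Cov}(W,\Gamma)$ is

$$
nc_Ab_A\,\mathbb E[\mathbf 1_{A\in P}\operatorname{Var}(\hat\beta_A\mid\mathcal G)]+c_A\operatorname{Cov}(W,\nu_A\mathbf 1_{A\in P}).
$$

Since $\mathbb E\operatorname{Var}(\hat\beta_A\mid\mathcal G)\le1/n$ and $\operatorname{Var}W\lesssim nH^d$, its absolute value is

$$
\lesssim n^{-1/2}|b_A|+H^{d/2}\operatorname{sd}(\nu_A\mathbf 1_{A\in P}). \tag{12}
$$

First consider nodes with $\tau_A\le t_1$. By (M3) and the depth bound, the expected number of these meeting $U$ is $\lesssim1$. We have $|b_A|\lesssim H^{d/2}$ and $\mathbb E(\nu_A-\beta_A)^2\le1/n$. If $A\notin P$, Lemma 8(1) gives $|\nu_A|\le|\hat\beta_A|\lesssim\bar\lambda^{1/2}$. So the standard deviation in (12) is $\lesssim\bar\lambda^{1/2}$. In total these nodes contribute $\lesssim H^{d/2}\bar\lambda^{1/2}\le hH^d\le n^{-c}H^d$. If $\alpha\ge L^3$, the remaining nodes are negligible by (8).

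Suppose then that $\alpha<L^3$, so that $H\approx h\approx n^{-1/(d+2)}$. We have $\mathbb E\nu_A^2\le C\beta_A^2$. Indeed, use $|\nu_A|\le n|\beta_A|\hat\beta_A^2$ when $n\beta_A^2\le1$, and $|\nu_A|\le|\hat\beta_A|$ otherwise.

For $t_1\le t\le n$, the cells of $M_t$ meeting $U$ lie in a cube of side $4H$. The functions $f$ and $H\phi$ are $1$-Lipschitz. Parseval's identity within these cells gives

$$
\sum_{\tau_A>t,\ A\cap U\ne\emptyset}(\beta_A^2+H^2b_A^2)\lesssim H^d/t^2 .
$$

By (12), Cauchy–Schwarz, and $nH^{d+2}\ge1$, any $m$ of these nodes contribute $\lesssim\sqrt m\,H^d/t$.

Let $t_2=n^{1/(d+1)}$. The expected number of relevant nodes with $t_1<\tau_A\le t_2$ is $\lesssim(Ht_2)^d$. The number with $\tau_A>t_2$ is at most the number of observations in the cube of side $4H$, which is $\lesssim nH^d$. Together they contribute

$$
\lesssim H^d\Big\{\frac{(Ht_2)^{d/2}}{t_1}+\frac{(nH^d)^{1/2}}{t_2}\Big\}
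\lesssim H^d\Big\{n^{-\frac1{2(d+1)}}+n^{\frac1{d+2}-\frac1{d+1}}\Big\}.
$$

This proves Step 2, and hence (10). ∎

### A.5 Remaining proofs

*Proof of Corollary 3.* The first two terms of (1) balance when $\alpha$ is of order $n^\kappa$, where both are of order $n^{-\gamma}$. The last two balance when $\alpha$ is of order $B$, where both are of order $B^{-d/(d+2)}n^{-2/(d+2)}$. Each of these values is therefore a lower bound for $r$, up to a constant. The bounds in Theorem 2(b) for $\alpha\notin[L^3,n]$ are at least as large. At $\alpha=\min(B,n^\kappa)$ the middle term dominates and has the stated order. Raising $\alpha$ to $L^3$, if necessary, costs only logarithms. ∎

*Proof of Proposition 4.* Let $\bar f_t(x)$ be the expected mean of $f$ over $A_t(x)\cap[0,1]^d$. The sides of this box dominate independent copies of $\min(1/2,E_1/t)$. So (3) gives $|\bar F_t(x)-\bar f_t(x)|\le C\xi t^{d/2}$ when $B=\infty$. For $B\ge n$, Hoeffding's inequality adds at most $CL/\sqrt n$. Thus, with overwhelming probability, $|\bar F_t(x)-\bar f_t(x)|\le\omega_t$ on the whole grid.

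By symmetry, the term $v\cdot(x'-x)$ has expected mean zero over $A_t(x)$. This cell leaves the unit cube with probability at most $C\{t\operatorname{dist}(x,\partial[0,1]^d)\}^{-s}$. Hence

$$
|\bar f_t(x)-f(x)|\le\rho_t:=\min\{2,\ CK_s(x)t^{-s}\}.
$$

Let $t^*$ be the smallest grid value with $\rho_t\le\omega_t$. It exists because $\omega_t\ge2$ at the largest one. Then $t^*$ passes the test defining $\hat t(x)$, so $\hat t(x)\le t^*$ and

$$
|\hat F(x)-f(x)|\le4\omega_{t^*}+|\bar F_{t^*}(x)-f(x)|\le6\omega_{t^*}.
$$

Minimality and $K_s(x)\ge1$ give $t^*\le C\{nK_s(x)^2\}^{1/(2s+d)}$, which proves the claim. ∎

*Proof of Proposition 5.* Let $z(x)$ be the distance from $x$ to the nearest endpoint of the $J$ intervals. Points with $z(x)\le2\lambda L^2$ contribute $\lesssim\lambda$ to the risk of $F_{\alpha,\infty}$. For each dyadic $\rho\in[\lambda L^2,1]$, cover $\{\rho\le z\le2\rho\}$ by $O(\rho/w)$ intervals of length $w=c\min\{\rho,\lambda^{1/(2s+1)}\}/L^2$. Theorem 1 applies to each, with $g\le1$. There are $\lesssim\lambda^{-1/(2s+1)}$ intervals, of total length $O(1)$. The risk is therefore $\lesssim r(\lambda,\infty)\lesssim n^{-\gamma}$.

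For $\hat F$, we have $K_s(x)\le Cz(x)^{-s}$, and $z^{-2s/(2s+1)}$ has a bounded integral. Integrate Proposition 4. ∎
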